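# Adversarial Generalization Bounds of GCNs: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Li, Gong and Chen (2025) state a width-free bound on the adversarial Transductive Rademacher Complexity (TRC) of deep Graph Convolutional Networks (GCNs). We show that this main theorem is false as stated, so it has no proof at full strength. For two-layer networks with the random-walk filter, it fails by an unbounded factor. We then give a short elementary proof of a corrected theorem. It implies the stated inequality for every depth, graph filter and pair of norms, provided the perturbation is not large relative to the root-mean-square feature size. For two-layer networks with symmetric nonnegative filters, that proviso can be dropped. The same argument proves their multi-class complexity bound without any restriction, and with its perturbation term removed.

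## 1 Introduction

In transductive node classification, the gap between adversarial test and training error is controlled by the TRC of the worst-case margins. Wen et al. (2025), cited below as WLGC, state bounds for this quantity in the binary case (their Theorem 4.1) and for a surrogate loss in the multi-class case (their Theorem 4.7). Their argument combines vector-valued layer peeling, a bounded-difference inequality, and separate moment estimates for three ranges of the norm exponent.

In the binary case that argument has a gap. The worst-case features $\widehat X$ in their Appendix B depend on the weights, but after their equation (9) they are treated as fixed data. We show that the gap cannot be closed, and that what survives needs much less machinery. The contributions are the following.

- **A short proof.** We absorb the features into the first weight matrix and track one scalar through the network. Neither graph aggregation nor ReLU increases it, and a weight matrix at most doubles it. This gives the binary bound under an explicit condition on the perturbation radius (Theorem 4.1), and a stronger form of the multi-class complexity bound unconditionally (Theorem 4.4).

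- **Symmetric filters.** At depth two, the binary bound holds for every radius for two of the three filters that WLGC list (Proposition 5.1).

- **A counterexample.** For their third filter, the binary bound is false at depth two, even after multiplication by any constant (Theorem 5.2).

## 2 Related Work

**Norm-based complexity of networks.** Peeling layers inside an exponential moment, which produces the factor $\sqrt L$, is due to Golowich et al. (2018). Theirs is the closest earlier proof, and both WLGC and this paper build on it. Describing networks by iterated symmetric convex hulls is standard (Bartlett & Mendelson, 2002; Neyshabur et al., 2015; Barron & Klusowski, 2019; Nakhleh & Nowak, 2026). Our ReLU step specializes the contraction argument of Ledoux & Talagrand (1991). The use of $\cosh$ for Euclidean sums follows Pinelis (1994), and the treatment of multi-class margins follows Kuznetsov et al. (2014).

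**Generalization of GCNs and of robust predictors.** TRC was introduced by El-Yaniv & Pechyony (2009) and applied to graph networks by Oono & Suzuki (2020) and Esser et al. (2021). Without graphs, Yin et al. (2019) and Awasthi et al. (2020) treat linear and shallow models under attack. Xiao et al. (2026) explain why weight-dependent attacks obstruct peeling, and prove a width-dependent bound by covering.

**Unions of concepts.** Our counterexample rests on the fact, shown for VC dimension by Eisenstat & Angluin (2007), that the capacity of $k$-fold unions can grow faster than $k$. We obtain this effect at a constant margin by using random parities, as in the Hamming-distance test of Kushilevitz et al. (2000). The adversary computes the union.

## 3 Notations and Preliminaries

**Notations.** We keep the conventions of WLGC. For a weight matrix, $\|W\|_p$ is the entrywise norm, so $\|W\|_2$ is the Frobenius norm. The feature matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$, and $\|X\|_{2,p^*}$ is the $\ell_{p^*}$ norm of the Euclidean norms of its columns. A star denotes the Hölder conjugate. The filter $G=g(A)$ is any real $n\times n$ matrix, and $\|G\|_\infty$ is its largest absolute row sum. For $p,r\ge1$ put

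$$\kappa=\|G\|_\infty^L\omega^L,\qquad c_L=\sqrt{2L\log 2},\qquad s=d^{\max\{0,\,1/r^*-1/p\}},\qquad \bar p=\min\{p,2\}.$$

**Preliminaries.** Let $\phi$ be the ReLU. The class $\mathcal F$ consists of the networks $f(X)=H^{(L)}$, where

$$H^{(0)}=X,\qquad H^{(l)}=\phi(GH^{(l-1)}W^{(l)}),\qquad \|W^{(l)}\|_2,\ \|W^{(l)}\|_p\le\omega .$$

WLGC omit the last ReLU in their appendix. All our results hold with or without it. An attack is a matrix $\widetilde X$ with $\|\tilde x_j-x_j\|_r\le\varepsilon$ for all $j$.

Suppose $m$ of the $n$ nodes are labeled. Put $Q=\frac{n}{m(n-m)}$ and $Q_{m,n}=\sqrt{2Q}$. Let $\sigma_1,\dots,\sigma_n$ be independent, equal to each of $\pm1$ with probability $1/(nQ)$, and zero otherwise. The TRC of a bounded set $\mathcal V\subset\mathbb R^n$ is

$$\mathfrak R(\mathcal V)=Q\,\mathbb E\sup_{v\in\mathcal V}\sigma^Tv .$$

**Lemma 3.1** (El-Yaniv & Pechyony, 2009). *Fix $\mathcal V\subset[0,1]^n$ and choose the $m$ training nodes uniformly at random. With probability at least $1-\delta$, the test mean of every $v\in\mathcal V$ exceeds its training mean by at most $\mathfrak R(\mathcal V)+O_{m,n}$, where*

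$$O_{m,n}=5.05\,Q\sqrt{\min(m,n-m)}+\sqrt{\tfrac12QQ'\log(1/\delta)},\qquad Q'=\frac{n}{(n-\frac12)\big(1-\frac1{2\max(m,n-m)}\big)} .$$

This lemma is used only to pass from complexity to risk in Theorem 4.4.

## 4 Main Results

### 4.1 General Analysis: Binary Classification

For scalar outputs and labels $y_i\in\{\pm1\}$, let $\widetilde{\mathcal F}$ be the set of worst-case margin vectors, with entries $\tilde f_i=\min_{\widetilde X}y_if(\widetilde X)_i$. Theorem 4.1 of WLGC asserts that

$$\mathfrak R(\widetilde{\mathcal F})\le Q_{m,n}(c_L+1)\,\kappa\,\big(B_{p^*}\|X\|_{2,p^*}+\varepsilon s\big).\tag{W}$$

Here $B_{p^*}$ is $\sqrt{2\log 2d}$ for $p=1$, the $L^{p^*}$ norm of a standard Gaussian for $1<p\le2$, and $1$ for $p\ge2$. In all cases $B_{p^*}\ge1$.

We also consider the set $\widehat{\mathcal F}$ of certified margin vectors, with entries $y_if(X)_i-\psi(f)$, where

$$\psi(f)=\varepsilon s\,\|G\|_\infty^L\|W^{(1)}\|_{\bar p}\prod_{l=2}^L\|W^{(l)}\|_2\ \in[0,\kappa\varepsilon s].$$

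By Lemma A.1, these are lower bounds on the worst-case margins.

**Theorem 4.1.** *For every filter, depth, choice of widths, $p,r\ge1$ and $\varepsilon\ge0$,*

$$\begin{aligned}
\text{(a)}\quad&\mathfrak R(\mathcal F)\le Q_{m,n}\,c_L\,\kappa\,\|X\|_{2,p^*},\\
\text{(b)}\quad&\mathfrak R(\widetilde{\mathcal F})\le Q_{m,n}\,c_L\,\kappa\,\|X\|_{2,p^*}+\kappa\,\varepsilon s,\\
\text{(c)}\quad&\mathfrak R(\widehat{\mathcal F})\le Q_{m,n}\,\kappa\,\big(c_L\|X\|_{2,p^*}+\varepsilon s/2\big).
\end{aligned}$$

*In particular, (W) holds whenever*

$$\varepsilon s\le Q_{m,n}\|X\|_{2,p^*},\tag{1}$$

*and it holds for every $\varepsilon$ if $\widetilde{\mathcal F}$ is replaced by $\widehat{\mathcal F}$.*

**Remark 4.2.** Since $Q_{m,n}\ge\sqrt{8/n}$, condition (1) covers the usual small-perturbation regime. For $p=2$, it holds when $\varepsilon s$ is at most $\sqrt8$ times the root-mean-square length of the feature vectors. For $p=1$, it holds when $\varepsilon$ is at most $\sqrt8$ times the root-mean-square of some feature column.

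**Remark 4.3.** The proof, in Appendix B, uses only convexity, Hölder's inequality and $\cosh x\le e^{x^2/2}$. It treats all $p$ at once. It needs no Khintchine inequality, concentration theorem or quoted contraction theorem, and it removes the factor $B_{p^*}$.

### 4.2 General Analysis: Multi-class Classification

Let the networks have $K\ge2$ outputs, and write

$$M_i(f)=f(X)_{iy_i}-\max_{k\ne y_i}f(X)_{ik},\qquad \ell_\gamma(u)=\min\{1,\phi(1-u/\gamma)\}.$$

Given a penalty $\Psi(f)\ge0$ common to all nodes, the surrogate loss at node $i$ is $\widehat\ell_i(f)=\ell_\gamma(M_i(f)-\Psi(f))$. For $L\ge2$ define

$$\Psi_a(f)=2\varepsilon s\,\|G\|_\infty^L\,\max_k\|W^{(L)}_{*k}\|_1\,\|W^{(1)}\|_a\prod_{l=2}^{L-1}\|W^{(l)}\|_2 .$$

WLGC use the penalty $\Psi_p$.

**Theorem 4.4.** *For every filter, depth, $p,r\ge1$, $\varepsilon\ge0$, $\gamma>0$ and penalty $\Psi\ge0$,*

$$\mathfrak R(\widehat\ell\circ\mathcal F)\le\frac{Q_{m,n}}\gamma\,(2Kc_L+1)\,\kappa\,\|X\|_{2,p^*}.\tag{2}$$

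*If $L\ge2$ and $\Psi=\Psi_{\bar p}$, then with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies*

$$\frac{\#\{\text{test nodes misclassified under some attack}\}}{n-m}\le\frac{\#\{\text{training nodes with }M_i(f)\le\gamma+\Psi(f)\}}m+\mathfrak R(\widehat\ell\circ\mathcal F)+O_{m,n}.\tag{3}$$

**Remark 4.5.** The proof is in Appendix C. The complexity bound in Theorem 4.7 of WLGC is

$$Q_{m,n}\frac{4K}\gamma\big(\sqrt{L\log2}+1\big)\kappa\big(B_{p^*}\|X\|_{2,p^*}+\varepsilon s\big).$$

Inequality (2) implies it for all parameters and contains no $\varepsilon$. For $p\le2$, inequality (3) is exactly their risk bound. For $p>2$ their penalty has to be changed: Appendix C gives a three-layer example in which (3) fails for $\Psi_p$.

## 5 Generalization Bounds for Specific Graph Filters

WLGC list the filters $A+I$, $D^{-1/2}AD^{-1/2}$ and $D^{-1}A$, where $D$ is the degree matrix. For two-layer networks on undirected graphs, we determine for each of them whether (W) holds without condition (1).

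**Symmetric filters.** For the first two filters it does.

**Proposition 5.1.** *If $L=2$ and $G$ is symmetric with nonnegative entries, then for all $p,r\ge1$ and $\varepsilon\ge0$,*

$$\mathfrak R(\widetilde{\mathcal F})\le Q_{m,n}\,\kappa\,\big(\|X\|_{2,p^*}+\varepsilon s\big).$$

**The random-walk filter.** For the third filter it does not.

**Theorem 5.2.** *Let $L=2$, $p=2$, $r=1$ and $\omega=\varepsilon=1$. For every sufficiently large integer $t$, there are a connected simple undirected graph, features with $\|X\|_{2,2}=1$, labels and a hidden width such that, for $G=D^{-1}A$ and $m=n/2$,*

$$\mathfrak R(\widetilde{\mathcal F})\ge\frac{\sqrt t}{1500}\,Q_{m,n}.$$

*The right side of (W) equals $2(c_2+1)Q_{m,n}<6Q_{m,n}$. Hence (W) is false.*

**Remark 5.3.** The proofs are in Appendices D and E. In the counterexample, the first weight matrix stores $k$ patterns in $k$ rows, at a cost of order $\sqrt k$ in norm. For each node, the $\ell_1$ adversary selects the best-matching row. Each pattern serves $t+1$ nodes, so the worst-case margins can correlate with about $tk$ random signs. Inequality (W) would permit only $O(k)$.

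## 6 Conclusion

The binary bound of WLGC is false in general. It has a short proof under condition (1), for certified margins, and for two-layer networks with symmetric nonnegative filters. Their multi-class complexity bound holds in a stronger form. Whether (W) holds for symmetric filters when $L\ge3$ and (1) fails is not decided here.

## A Elementary Inequalities

By its definition, $\mathfrak R$ is monotone under inclusion and subadditive under sums of sets. It is unchanged by a fixed translation or by fixed sign changes of coordinates. Since $\mathbb E\|\sigma\|_2^2=2/Q$, for every fixed $v\in[-1,1]^n$ and $a\geq 0$ we have

$$Q\,\mathbb E\|\sigma\|_2\le Q_{m,n},\qquad \mathfrak R(\{cv:0\le c\le a\})=\tfrac a2\,Q\,\mathbb E|\sigma^Tv|\le\tfrac a2\,Q_{m,n}.\tag{4}$$

**Lemma A.1.** *For matrices of compatible sizes, $\|YW\|_2\le\|Y\|_{2,p^*}\|W\|_{\bar p}$. Moreover, an attack moves each row of $H^{(l)}$, $l\geq1$, by Euclidean distance at most*

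$$\varepsilon s\,\|G\|_\infty^l\|W^{(1)}\|_{\bar p}\prod_{j=2}^l\|W^{(j)}\|_2 .$$

*Proof.* By the triangle and Hölder inequalities,

$$\|YW\|_2\le\sum_k\|Y_{*k}\|_2\|W_{k*}\|_2\le\|Y\|_{2,p^*}\,\big\|(\|W_{k*}\|_2)_k\big\|_p .$$

Lowering both exponents in the last factor to $\bar p$ can only increase it, which proves the first claim.

Apply it to the single row $Y=\tilde x_j-x_j$, whose $\ell_{p^*}$ norm is at most $\varepsilon s$ by Hölder's inequality. After that, the largest row distance is multiplied by at most $\|G\|_\infty$ under $G$, by at most $1$ under $\phi$, and by at most $\|W^{(j)}\|_2$ under $W^{(j)}$. ∎

## B Proof of Theorem 4.1 [Binary Classification]

Fix $N\ge1$, $\lambda>0$ and independent uniform signs $\xi_1,\dots,\xi_N$. For a nonempty bounded set $\mathcal V\subset\mathbb R^n$ define

$$\Phi(\mathcal V)=\max_{j_1,\dots,j_N\in[n]}\ \mathbb E\sup_{v\in\mathcal V}\exp\Big(\lambda\sum_{i=1}^N\xi_iv_{j_i}\Big).$$

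Repeated indices are allowed, which is what makes the graph step immediate. Write $\operatorname{aconv}\mathcal V$ for the convex hull of $\mathcal V\cup-\mathcal V$, and $\mathbb B$ for the Euclidean unit ball of $\mathbb R^n$.

**Lemma B.1.** *If $\|G\|_\infty\le1$, then*

1. $\Phi(G\mathcal V)\le\Phi(\mathcal V)$;
2. $\Phi(\phi(\mathcal V))\le\Phi(\mathcal V)$;
3. $\Phi(\operatorname{aconv}\mathcal V)\le2\Phi(\mathcal V)$;
4. $\Phi(\mathbb B)\le2e^{\lambda^2N/2}$.

*Proof.* 1. The function $(u_1,\dots,u_N)\mapsto\mathbb E\sup_v\exp(\lambda\sum_i\xi_i\langle u_i,v\rangle)$ is convex. On a product of $\ell_1$ unit balls it is therefore largest at a vertex $u_i=\pm e_{j_i}$. The signs can be absorbed into the $\xi_i$, so this maximum is $\Phi(\mathcal V)$. Every row of $G$ lies in the $\ell_1$ unit ball.

2\. Remove $\phi$ from one summand at a time, conditioning on the other signs. Write the exponent as $a(v)+\xi_i\phi(b(v))$, and put $P_\pm=\sup_ve^{a(v)\pm b(v)}$. It suffices to show that for all $v,v'$,

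$$e^{a(v)+\phi(b(v))}+e^{a(v')-\phi(b(v'))}\le P_++P_- .$$

If $b(v)\ge0$, the two terms are at most $P_+$ and $P_-$ respectively. Otherwise each is at most $\sup e^a\le\sup e^a\cosh b\le(P_++P_-)/2$.

3\. A linear form has the same supremum over $\operatorname{aconv}\mathcal V$ as over $\mathcal V\cup-\mathcal V$. Bound the larger of the two exponentials by their sum, and use the symmetry of $\xi$.

4\. Suppose index $j$ occurs $n_j$ times, and let $S_j$ be the sum of the corresponding signs. The supremum of $\sum_i\xi_iv_{j_i}$ over $\mathbb B$ is $Z=(\sum_jS_j^2)^{1/2}$. The function $x\mapsto\cosh(\lambda\sqrt x)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Jensen's inequality with weights $n_j/N$ gives

$$\tfrac12\mathbb Ee^{\lambda Z}\le\mathbb E\cosh(\lambda Z)\le\sum_{j:n_j>0}\frac{n_j}N\,\mathbb E\cosh\Big(\lambda\sqrt{\tfrac N{n_j}}\,S_j\Big)=\sum_{j:n_j>0}\frac{n_j}N\cosh^{n_j}\Big(\lambda\sqrt{\tfrac N{n_j}}\Big)\le e^{\lambda^2N/2}.\qquad∎$$

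*Proof of Theorem 4.1.* (a) If $\kappa\|X\|_{2,p^*}=0$, all outputs vanish. Otherwise, by homogeneity, assume $\|G\|_\infty=\omega=\|X\|_{2,p^*}=1$. Define

$$\mathcal V_1=G\mathbb B,\qquad\mathcal V_{l+1}=G\operatorname{aconv}\phi(\mathcal V_l).$$

These are convex subsets of $[-1,1]^n$ containing $0$. Lemma B.1 gives

$$\Phi(\phi(\mathcal V_L))\le\Phi(\mathcal V_L)\le2^Le^{\lambda^2N/2}.$$

We claim that the columns of $GH^{(l-1)}W^{(l)}$ have the form $a_jv^j$, with $v^j\in\mathcal V_l$, $a_j\ge0$ and $\|a\|_2\le1$. For $l=1$ this follows from $\|XW^{(1)}\|_2\le1$ (Lemma A.1). If it holds for $l$, then column $k$ of $H^{(l)}W^{(l+1)}$ is $\sum_ja_jW^{(l+1)}_{jk}\phi(v^j)$. By Cauchy–Schwarz this lies in $\|W^{(l+1)}_{*k}\|_2\operatorname{aconv}\phi(\mathcal V_l)$, which proves the claim for $l+1$. Thus every output column lies in $\phi(\mathcal V_L)$, or in $\mathcal V_L$ if the last ReLU is omitted.

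Now condition on the support of $\sigma$, whose size is $N=\|\sigma\|_2^2$. An empty support contributes zero. Otherwise, Jensen's inequality with $\lambda=c_L/\sqrt N$ gives

$$\mathbb E\Big[\sup_f\sigma^Tf(X)\,\Big|\operatorname{supp}\sigma\Big]\le\frac{\log\Phi(\mathcal V_L)}\lambda\le\frac{L\log2}\lambda+\frac{\lambda N}2=c_L\|\sigma\|_2 .$$

Taking expectations and using (4) proves (a).

(b) By Lemma A.1, $\tilde f_i=y_if(X)_i-e_i$ with $0\le e_i\le\kappa\varepsilon s$. The cube $[0,1]^n$ has TRC equal to $Q\sum_i\mathbb P(\sigma_i=1)=1$. So (b) follows from (a) by subadditivity.

(c) The vectors $\psi(f)\mathbf 1$ lie on a segment, whose TRC is at most $Q_{m,n}\kappa\varepsilon s/2$ by (4). Add this to (a).

Finally, under (1) the right side of (b) is at most $Q_{m,n}(c_L+1)\kappa\|X\|_{2,p^*}$, which is at most the right side of (W). ∎

## C Proof of Theorem 4.4 [Multi-class Classification]

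Here we use the standard contraction principle (Ledoux & Talagrand, 1991): applying a $c$-Lipschitz function to every coordinate of a set multiplies $\mathbb E\sup_v\sum_i\xi_iv_i$ by at most $c$. Conditioning on the support of $\sigma$ gives the same statement for $\mathfrak R$. Since $\max(a,b)=\frac12(a+b+|a-b|)$, the TRC of a coordinatewise maximum of classes is at most the sum of their TRCs.

*Proof of (2).* Put $\rho=\kappa\|X\|_{2,p^*}$. Appendix B shows that each output column has entries in $[-\rho,\rho]$ and ranges over a class of TRC at most $Q_{m,n}c_L\rho$. We have

$$M_i(f)=\max_k\big(f(X)_{ik}-2\rho\,\mathbb 1\{k\ne y_i\}\big)-\max_k\big(f(X)_{ik}-2\rho\,\mathbb 1\{k=y_i\}\big),$$

so the margin vectors have TRC at most $2KQ_{m,n}c_L\rho$.

Since $M_i(f)\le2\rho$ and $\ell_\gamma=1$ on $(-\infty,0]$, replacing $\Psi$ by $\min\{\Psi,2\rho\}$ leaves the loss unchanged. By (4), the truncated penalty adds at most $Q_{m,n}\rho$ to the TRC. Contraction by $\ell_\gamma$ gives (2). ∎

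*Proof of (3).* Apply Lemma A.1 at layer $L-1$ and use $\|W^{(L)}_{*k}\|_2\le\|W^{(L)}_{*k}\|_1$. This shows that an attack changes each output entry by at most $\Psi_{\bar p}(f)/2$, and hence each margin by at most $\Psi_{\bar p}(f)$. So $\widehat\ell_i(f)=1$ at every node that some attack misclassifies. Also $\widehat\ell_i(f)\le\mathbb 1\{M_i(f)\le\gamma+\Psi(f)\}$. Now apply Lemma 3.1. ∎

**Failure of (3) for $\Psi_p$ when $2<p<\infty$.** Take $G=I$, $d=1$, $K=2$, $L=3$, $\omega=1$, $\varepsilon=2$, $\gamma=1/4$, $m=n/2$, and $x_i=y_i=1$ for all $i$. With $u=h^{-1/2}\mathbf 1\in\mathbb R^h$, let

$$W^{(1)}=\tfrac1{\sqrt2}(u^T,-u^T),\qquad W^{(2)}=\tfrac1{\sqrt2}\begin{pmatrix}u&0\\0&u\end{pmatrix},\qquad W^{(3)}=\tfrac1{\sqrt2}I_2 .$$

This network maps $x$ to $2^{-3/2}(\phi(x),\phi(-x))$. The attack $\tilde x_i=-1$ misclassifies every node. The clean margin is $2^{-3/2}>\gamma$, and $\Psi_p\to0$ as $h\to\infty$ because $\|W^{(1)}\|_p=(2h)^{1/p-1/2}$. So the training term vanishes for large $h$.

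All loss vectors of the class are constant across nodes, so their TRC is at most $Q_{m,n}/2$ by (4). Inequality (3) would then read $1\le O(n^{-1/2})$.

## D Proof of Proposition 5.1 [Symmetric Filters]

Assume $G\ne0$. Let $\tilde f^{\,0}$ be the worst-case margin vector of the same network when $X$ is replaced by $0$. We bound the classes $\{\tilde f-\tilde f^{\,0}\}$ and $\{\tilde f^{\,0}\}$ separately.

Put $\zeta_j=\|x_jW^{(1)}\|_2$. For every perturbation matrix $\Delta$ we have $|f(X+\Delta)_i-f(\Delta)_i|\le\omega(G^2\zeta)_i$, so the same bound holds for $|\tilde f_i-\tilde f_i^{\,0}|$. Since $G$ is symmetric, its operator norm is its spectral radius, which is at most $\|G\|_\infty$. Lemma A.1 now gives $\|\tilde f-\tilde f^{\,0}\|_2\le\kappa\|X\|_{2,p^*}$. By Cauchy–Schwarz and (4), these differences have TRC at most $Q_{m,n}\kappa\|X\|_{2,p^*}$.

Next let $\eta(z)=\phi(zW^{(1)})W^{(2)}$, and let $\eta_-\le0\le\eta_+$ be its extreme values on $\|z\|_r\le\varepsilon$. Both have absolute value at most $\omega^2\varepsilon s$. Row $j$ of $G\Delta$ has $\ell_r$ norm at most $\varepsilon(G\mathbf 1)_j$. By homogeneity,

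$$(G^2\mathbf 1)_i\,\eta_-\le\sum_jG_{ij}\,\eta\big((G\Delta)_{j*}\big)\le(G^2\mathbf 1)_i\,\eta_+ .$$

Each end is attained by setting all rows of $\Delta$ equal to the corresponding optimizer of $\eta$.

Hence $\tilde f^{\,0}=-a_+v^+-a_-v^-$ with $a_\pm\in[0,\kappa\varepsilon s]$, where the vectors

$$v^\pm_i=\|G\|_\infty^{-2}(G^2\mathbf 1)_i\,\mathbb 1\{y_i=\pm1\}\in[0,1]$$

do not depend on the weights. By (4), the two segments together contribute at most $Q_{m,n}\kappa\varepsilon s$. ∎

## E Proof of Theorem 5.2 [Random-Walk Filter]

Let $q=4^t$. Let $\mathcal S$ and $\mathcal T$ be the families of subsets of $[q+t]$ of sizes $t$ and $t+1$. Put

$$N=|\mathcal S|,\qquad h=512(2t+2)^2,\qquad R=2h(h+1)^2,\qquad k=8N/t .$$

Then $|\mathcal T|=Nq/(t+1)$. Since $N\ge4^t$, we have $h\le N$ and $R\le k$ for large $t$.

**Step 1: sign vectors that detect inclusion.** There are vectors $\chi_S,\chi_T\in\{\pm1\}^h$, for $S\in\mathcal S$ and $T\in\mathcal T$, such that

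$$\frac{|\langle\chi_S,\chi_T\rangle|}h\ge\frac7{16}\ \text{ if }S\subset T,\qquad\frac{|\langle\chi_S,\chi_T\rangle|}h\le\frac3{16}\ \text{ otherwise.}\tag{5}$$

To see this, take independent signs $\beta_{j,c}$ of mean $1/2$, for $j\in[h]$ and $c\in[q+t]$. For any set $E\subset[q+t]$, put $\chi_E(j)=\prod_{c\in E}\beta_{j,c}$. Then $\mathbb E\,\chi_S(j)\chi_T(j)=2^{-|S\triangle T|}$. This equals $1/2$ if $S\subset T$, and lies in $[0,1/8]$ otherwise.

By Hoeffding's inequality, $\langle\chi_S,\chi_T\rangle/h$ deviates from its mean by more than $1/16$ with probability at most $2e^{-h/512}=2e^{-(2t+2)^2}$. There are at most $(2q)^{2t+1}=2^{(2t+1)^2}$ pairs $(S,T)$. By the union bound some outcome satisfies (5). Fix it.

**Step 2: the graph and the features.** For each $S\in\mathcal S$, create a leaf $u_S$ and a hub $v_S$. For each $j\in[h]$, create two adjacent nodes $w_{j,+1}$ and $w_{j,-1}$. Join $v_S$ to $u_S$ and to the $h$ nodes $w_{j,\chi_S(j)}$. The graph is simple and connected, with $n=2N+2h\le4N$ nodes, and $\|G\|_\infty=1$. Give every node the label $-1$.

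The feature coordinates consist of $h$ blocks of size $R$, together with one coordinate for each $T\in\mathcal T$. Node $w_{j,\tau}$ has the value $\tau(h+1)/R$ throughout block $j$. All other entries of $X$ are zero. Thus

$$\|X\|_{2,2}^2=2h(h+1)^2/R=1 .$$

The row $z_S$ of $GX$ at the hub $v_S$ equals $\chi_S(j)/R$ on block $j$, and is zero outside the blocks.

**Step 3: a network for each small family.** Let $\mathcal C\subset\mathcal T$ with $|\mathcal C|\le k$. Define $U\in\mathbb R^{d\times h}$ as follows. Every row in block $j$ is $e_j$. The row indexed by $T$ is $\chi_T$ if $T\in\mathcal C$, and zero otherwise. Then $z_SU=\chi_S$ and $\|U\|_2^2=hR+h|\mathcal C|\le2hk$. So the weights

$$W^{(1)}=\frac{(U,-U)}{\sqrt{4hk}},\qquad W^{(2)}=\frac{\mathbf 1_{2h}}{\sqrt{2h}}$$

are admissible.

The only neighbor of $u_S$ is $v_S$. Since $\phi(a)+\phi(-a)=|a|$, we get

$$f(\widetilde X)_{u_S}=\frac{\|\chi_S+\theta U\|_1}{h\sqrt{8k}},$$

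where $\theta$ is the mean perturbation over the neighbors of $v_S$. This value is nonnegative, so a final ReLU has no effect.

As the attack varies, $\theta$ ranges over exactly the $\ell_1$ unit ball. By convexity, the maximum is attained when $\theta U$ is plus or minus a row of $U$. With the better sign, a row $e_j$ gives the numerator $h+1$, a row $\chi_T$ gives $h+|\langle\chi_S,\chi_T\rangle|$, and a zero row gives $h$. Therefore

$$\tilde f_{u_S}=-\frac{1+\nu_S}{\sqrt{8k}},\qquad\nu_S=\frac1h\max\Big(\{1\}\cup\{|\langle\chi_S,\chi_T\rangle|:T\in\mathcal C\}\Big).\tag{6}$$

Call $S$ *covered* if it is contained in a member of $\mathcal C$. By (5), $\nu_S\ge7/16$ if $S$ is covered, and $0\le\nu_S\le3/16$ otherwise.

**Step 4: choosing the family from the signs.** Since $m=n/2$, each $\sigma_i$ takes each of the values $\pm1$ with probability $1/4$. Call $S$ *marked* if $\sigma_{u_S}=-1$. Let $\mathcal C_0$ consist of those $T\in\mathcal T$ whose $t+1$ subsets of size $t$ are all marked. Then

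$$\mathbb E|\mathcal C_0|=\frac{Nq}{t+1}\,4^{-(t+1)}=\frac N{4(t+1)},$$

so $\mathbb P(|\mathcal C_0|>k)\le1/32$ by Markov's inequality. Take $\mathcal C=\mathcal C_0$ if $|\mathcal C_0|\le k$, and $\mathcal C=\emptyset$ otherwise.

A fixed $S$ has $q$ supersets $S\cup\{c\}$ in $\mathcal T$. Each has $t$ subsets of size $t$ other than $S$, and these collections are disjoint for different $c$. Given that $S$ is marked, its $q$ supersets therefore belong to $\mathcal C_0$ independently, each with probability $4^{-t}=1/q$. Since $1-1/e>5/8$,

$$\mathbb P(S\text{ is covered})\ge\tfrac14\big(1-(1-1/q)^q\big)-\tfrac1{32}\ge\tfrac18 .$$

Every covered set is marked. Hence

$$\mathbb E[-\sigma_{u_S}\nu_S]\ge\frac18\cdot\frac7{16}-\frac14\cdot\frac3{16}=\frac1{128}.\tag{7}$$

**Step 5: the lower bound.** Bound the supremum in the TRC from below by the network just chosen. It depends only on the signs at the leaves, so all other nodes contribute zero in expectation. So does the constant $1$ in (6). Using (7), $Q=4/n$, $N\ge n/4$ and $Q_{m,n}=\sqrt{8/n}$, we obtain

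$$\mathfrak R(\widetilde{\mathcal F})\ge\frac4n\cdot\frac N{128\sqrt{8k}}=\frac{\sqrt{Nt}}{256\,n}\ge\frac{\sqrt t}{512\sqrt n}\ge\frac{\sqrt t}{1500}\,Q_{m,n}.$$

On the other hand, $\kappa=B_2=s=\varepsilon=\|X\|_{2,2}=1$ in this example. The right side of (W) is thus $2(\sqrt{4\log2}+1)Q_{m,n}<6Q_{m,n}$. ∎

## F Limitations

The graphs in Theorem 5.2 are extremely large, and the violation we prove grows only like $(\log n)^{1/4}$. The example uses $r=1$ and $p=2$. It refutes the general statement, but does not show that (W) fails for other pairs of norms or on benchmark data.

The perturbation term in Theorem 4.1(b) does not decay with $n$. Our upper bounds also inherit from (W) the factor $Q_{m,n}\|X\|_{2,p^*}$, which need not tend to zero when all $n$ feature vectors have comparable size.
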